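# ONE TIGHT BUDGET SUFFICES FOR CHAOS IN SIMULTANEOUS PRIMAL-DUAL LEARNING AT EVERY STEP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent study measures how often primal-dual learning is chaotic in random games with budgets and attributes the chaos to coupling between the players. It shows, under two assumptions, that a two-action learner with no opponent has no positive Lyapunov exponent. We prove that these assumptions cannot be removed at any step size. Our results concern the simultaneous update with exact feedback, one constrained player, and no upper bound on the multiplier. For all step sizes and all positive payoff gaps outside a discrete set, most sufficiently tight budgets give the lone learner a positive exponent from almost every start. The exponent has exact order $d\log(1/d)$, where $d$ is the excess of the budget over the cheapest cost. Against an unconstrained opponent, with any number of actions, the same holds with probability tending to one in every generic game whose cheapest action belongs to no pure equilibrium. In the other generic games, tight budgets give convergence. This determines the tight-budget limit of the chaotic fraction in Gaussian games with $K\ge3$ actions at every payoff correlation. For independent payoffs it is $1-1/K$. The proof rests on a Jakobson theorem for steep circle maps with degenerate critical points, and it gives no explicit bound on how tight the budget must be.

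## 1 INTRODUCTION

A primal-dual learner meets a budget by charging itself a price for spending and adjusting that price as it plays (Arrow et al., 1958). The price, a Lagrange multiplier, reacts late, so it oscillates together with the strategy. Anonymous (2026) charts when this oscillation turns chaotic in random games. With eight actions and independent payoffs, the measured chaotic fraction is about one third at the peak budget, $0.376$ at the tightest always-feasible budget with measured exponents, and $0.173$ when only one player is constrained.

The proofs of that study cover the growth and the folding of the oscillation, mainly for two actions. Its Remark 7 shows that an isolated oscillator under the simultaneous update has a non-positive top exponent. The remark assumes that the return map between visits of the multiplier to zero is a circle diffeomorphism with a generic periodic set. This leaves three questions. (1) Can the assumptions be dropped, at least for small steps? (2) Can chaos be proved at eight actions? (3) How large can the chaotic fraction be?

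We answer all three for the simultaneous update with one constrained player and no upper bound on the multiplier. (1) **Chaos with no opponent:** At every step size and for generic payoffs, most tight binding budgets make the isolated oscillator chaotic from almost every start (Theorem 1). (2) **A dichotomy for any number of actions:** In a generic game, one best reply decides whether most tight budgets give chaos, with probability tending to one, or convergence (Theorem 3). (3) **An exact edge of the regime diagram:** At eight actions the chaotic fraction tends to $7/8$ for independent payoffs, $7/15$ for common payoffs, and $6434/6435$ for zero-sum games (Corollary 1).

These are limits in which the step sizes stay fixed, the horizon is infinite, and the budget tightens. We expect the required tightness to be exponentially small in the inverse step size, and we do not claim that this mechanism causes the chaos in the reported simulations.

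## 2 RELATED WORK

One line of work charts chaos over random games by simulation and statistical physics (Galla & Farmer, 2013; Sanders et al., 2018). Anonymous (2026) adds budgets. We take from that paper the ensemble, its always-feasible and one-constrained-player variants, the energy of the oscillator, and the use of visits to zero as a return section. None of these works proves the value of a chaotic fraction.

A second line proves chaos for particular learning systems. Multiplicative weights is chaotic in congestion games at large steps (Palaiopanos et al., 2017), where it can have absolutely continuous invariant measures (Bielawski et al., 2026). At small steps it expands volume in zero-sum games (Cheung & Piliouras, 2019), which does not by itself give a positive exponent. Designed games and auctions can approximate chaotic flows (Andrade et al., 2021; Anagnostides et al., 2026). Our results give positive exponents for typical starts and generic payoffs at every step size.

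A third line studies circle maps $\theta\mapsto\theta+a+L\Phi(\theta)$ with large $L$. Such maps arise when a long flight amplifies a phase-dependent kick (Holmes, 1982; Wang & Young, 2003). Our kick comes from discretization, which acts like rapid periodic forcing (Fiedler & Scheurle, 1996). With added noise, positive exponents are due to Lian & Stenlund (2010) and Blumenthal & Yang (2018). Without noise one must exclude parameters, following Jakobson (1981) and Benedicks & Carleson (1991), whose idea of binding an orbit to a critical orbit we use. The closest result is that of Takahasi (2009): for smooth families with nondegenerate critical points, the good parameters have measure tending to one. Thunberg (1999) obtains positive measure for unimodal families with a flat critical point. Our return map has order $L$ kinks, and its critical points may be degenerate and may split as the parameter moves. Theorem 2 obtains measure tending to one in that setting.

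## 3 PRELIMINARIES

The players have payoff matrices $A,B\in\mathbb R^{K\times K}$ and strategies $x,y$. Player 1 has actions $0,\dots,K-1$, costs $c$, and a budget $d$. Action $0$ is the unique cheapest action. We subtract its cost from $c$ and $d$, so that $c_0=0<c_k$ and a tight budget is a small $d>0$. Player 2 has no budget. With $\mathrm{MW}(x,g)_k\propto x_ke^{g_k}$, step size $\eta>0$, and step-size ratio $\tau>0$, the simultaneous update is

$$
x^+=\mathrm{MW}\big(x,\eta(Ay-\lambda c)\big),\quad y^+=\mathrm{MW}(y,\eta B^\top x),\quad \lambda^+=\max\{0,\lambda+\tau\eta(c^\top x-d)\}. \tag{1}
$$

The multiplier starts at zero, and $\omega$ denotes the initial logits.

Let $D_T$ be the Jacobian of $T$ steps in the logits and the multiplier. The lower and upper top exponents $\Lambda_-$ and $\Lambda_+$ are the lower and upper limits of $T^{-1}\log\|D_T\|$. A run is *chaotic* if $\Lambda_->0$. A set $G$ contains *most tight budgets* if $|G\cap(0,\delta)|/\delta\to1$ as $\delta\to0$.

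## 4 METHODOLOGY

### 4.1 The isolated oscillator under a tight budget

The isolated oscillator has two actions and a constant payoff gap $u_1>0$ in favor of the costly one. Put

$$
\ell=\log\frac{x_1}{x_0},\qquad v=\eta u_1,\qquad r=v-\eta c_1\lambda,\qquad \kappa=\tau\eta^2c_1^2,\qquad p=\frac d{c_1}. \tag{2}
$$

With $\sigma(\ell)=1/(1+e^{-\ell})$, the update becomes

$$
\ell^+=\ell+r,\qquad r^+=\min\{v,\ r+\kappa(p-\sigma(\ell))\}. \tag{3}
$$

For small $p$ a revolution has three stages. The logit arrives at speed $v$ and bounces off the budget. It then falls for order $1/p$ steps while the multiplier drains. Finally it climbs back, with the multiplier resting at zero for the last part of the climb. The bounce is described by $p=0$.

**Lemma 1** (The bounce depends on the phase)**.** *For $q>0$ and $\theta\in\mathbb R$, the recurrence $X_{t+2}-2X_{t+1}+X_t=-\kappa\sigma(X_t)$ has a solution with $X_t-\theta-tq\to0$ as $t\to-\infty$. Its increments tend to a limit $-w(\theta,q)$ as $t\to+\infty$. The function $w$ is real-analytic, is $q$-periodic in $\theta$, and satisfies $w>q$. The set $E_\kappa$ of speeds $q$ for which $w(\cdot,q)$ is constant has no accumulation point in $(0,\infty)$.*

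The long fall amplifies this dependence. To leading order, a bounce at phase $\theta$ is followed by one at phase $-(v+w(\theta,v))^2/(2\kappa p)$ modulo $v$.

**Theorem 1** (Chaos with no opponent)**.** *Fix $\eta,\tau,c_1,u_1>0$ with $v\notin E_\kappa$. There is a constant $C$ such that, for most tight budgets $d$, the run of (3) from almost every initial logit satisfies*

$$
C^{-1}d\log(1/d)\ \le\ \Lambda_-\ \le\ \Lambda_+\ \le\ C\,d\log(1/d). \tag{4}
$$

Thus the conclusion of Remark 7 of Anonymous (2026) fails at every step size once its assumptions are dropped. After the first rest at zero the multiplier is bounded uniformly in small $d$, so a sufficiently large upper bound leaves this motion unchanged.

### 4.2 Steep circle maps

Lemma 1 does not say that the critical points of $w$ are nondegenerate, and the projection puts kinks in the return map. The next definition allows both.

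**Definition 1** (Steep family)**.** Lipschitz maps $f_a:\mathbb R\to\mathbb R$, $a\in[0,1]$, with $f_a(\theta+1)=f_a(\theta)+1$ form an *$(m,C_0,L)$-steep family* if there are $1$-periodic functions $g_a$ with $|g_a|\le1$ such that:

- (F1) $C_0^{-1}\le (f_a(\theta)-f_{a'}(\theta))/(a-a')\le C_0$ for $a\ne a'$.
- (F2) Almost everywhere, $f_a'$ equals $Lg_a$ times a factor in $[C_0^{-1},C_0]$.
- (F3) $\|g_a\|_{C^{m+1}}\le C_0$, $\max_{1\le i\le m}|g_a^{(i)}(\theta)|\ge C_0^{-1}$ for every $\theta$, and $|g_a-g_{a'}|\le C_0|a-a'|/L$.

**Theorem 2** (Most steep maps are chaotic)**.** *Given $m,C_0$ and $\varepsilon>0$, there is $C$ with the following property. In every $(m,C_0,L)$-steep family with $L\ge C$, all $a$ outside a set of measure $L^{-1/C}$ satisfy*

$$
\liminf_{n\to\infty}\frac1n\log|(f_a^n)'(\theta)|\ge(1-2\varepsilon)\log L\quad\text{for almost every }\theta .
$$

Condition (F2) gives no control of distortion. The proof counts itineraries instead. It loses a logarithmic factor per step and gains a power of $L$ from visits to the critical region.

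## 5 RANDOM GAMES

### 5.1 One best reply decides between convergence and chaos

Let $j^*$ be player 2's best reply to action $0$, and put $u_k=A_{kj^*}-A_{0j^*}$. Label the actions so that $k=1$ maximizes $u_k/c_k$, and define $v,\kappa,p$ by (2). Call the game *generic* if $j^*$ and this maximizer are unique, $u_1\ne0$, and $v\notin E_\kappa$.

**Theorem 3** (Any number of actions)**.** *Fix $\eta,\tau>0$ and a generic game, and draw $\omega$ from a fixed probability density.*

*(a) If $u_1<0$, then for all small $d$ every run of (1) converges to the pure pair $(0,j^*)$, and almost surely $\Lambda_+\le0$.*

*(b) If $u_1>0$, there are a constant $C$ and a set containing most tight budgets along which the probability of (4) tends to one as $d\to0$.*

Case (a) says that $(0,j^*)$ is a pure equilibrium of the game without budgets. In case (b) the opponent settles, all but two of player 1's actions die out, and the remaining oscillator is chaotic.

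### 5.2 The chaotic fraction has an exact limit

Draw the pairs $(A_{ij},B_{ij})$ independently as standard Gaussians with correlation $\rho$. Draw independent costs uniformly from $[0.5,1.5]$ and independent Gaussian initial logits. Give player 1 the always-feasible budget $c_{\min}+s(\bar c-c_{\min})$, where $\bar c$ is the mean cost.

**Corollary 1** (The tight-budget edge)**.** *For all $\eta,\tau>0$, $K\ge3$, and $\rho\in[-1,1]$, the probability that the run of (1) is chaotic tends, as $s\to0$, to*

$$
1-\mathbb E\Big[\Phi\big(\rho M_K+\sqrt{1-\rho^2}\,Z\big)^{K-1}\Big]. \tag{5}
$$

*Here $\Phi$ is the Gaussian distribution function, $M_K$ is the maximum of $K$ independent standard Gaussians, and $Z$ is a further independent one.*

Table 1: Values of the limit (5).

| Payoffs | General $K$ | $K=8$ |
|---|---|---|
| Zero-sum, $\rho=-1$ | $1-1/\binom{2K-1}{K}$ | $6434/6435$ |
| Independent, $\rho=0$ | $1-1/K$ | $7/8$ |
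| Common, $\rho=1$ | $(K-1)/(2K-1)$ | $7/15$ |

## 6 CONCLUSION

Under the simultaneous update, one strategy and its own multiplier can supply both the stretching and the folding that chaos needs. No fixed step size prevents this at tight budgets, and with one constrained player the limiting chaotic fraction is (5). Three problems remain open. We have no explicit threshold for the budget. We do not treat the multiplier-first update, used in most experiments of Anonymous (2026), because our reduction needs every bounce to gain speed. We also do not treat two tight budgets, which would leave two interacting phases.

## AI USE STATEMENT

An AI model wrote this paper and its proofs. No claim proved here relies on simulation or computer algebra.

## A PROOFS

Appendices A.2 and A.3 analyze one revolution. Appendices A.4 and A.5 prove Theorem 2 and can be read on their own. Appendices A.6 and A.7 prove the results on learning.

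### A.1 SETTING AND NOTATION

The number $L$ is large, and in the learning problem it is about $1/p$. Constants $C$ may change from line to line but never depend on $L$ or on time. The notation $\tilde O$ hides fixed powers of $\log L$.

In a generic game with $u_1>0$, let $\xi$ collect the quantities $(x_k/x_0)e^{-\ell c_k/c_1}$ for $k\ge2$ and $y_j/y_{j^*}$ for $j\ne j^*$. Then (1) reads

$$
\begin{aligned}
\ell^+&=\ell+r+O(|\xi|),\\
r^+&=\min\{v,\ r+\kappa(p-\sigma(\ell))+O(|\xi|)\},\\
\xi_i^+&=\xi_i\exp\big(-\gamma_i+O(|\sigma(\ell)|+|\xi|)\big).
\end{aligned} \tag{6}
$$

The rates $\gamma_i$ are $\eta(u_1c_k/c_1-u_k)$ and $\eta(B_{0j^*}-B_{0j})$. They are positive, and $\gamma$ denotes half the smallest. The error terms are holomorphic in $(\ell,\xi)$. Their bounds hold for small complex $\xi$ and for $\ell$ in

$$
\mathcal R=\{\operatorname{Re}\ell<-1\}\cup\{\operatorname{Re}\ell<C,\ |\operatorname{Im}\ell|<1\}.
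$$

The isolated oscillator is the case $\xi=0$.

A *free orbit* follows (6) with the minimum omitted. It has *escaped* once $\operatorname{Re}r\le-q<0$ while $|e^\ell|$ and $|\xi|$ are small in terms of $q$. For $p=0$, induction then keeps $\operatorname{Re}r\le-q/2$ and makes $e^\ell$ and $\xi$ decay geometrically. The limit of $r$ is therefore holomorphic in the state. The same induction runs for $n$ steps if $|p|\le1/(Cn)$.

The *section* consists of the states at which spending has just reached the budget from below. With $\ell^*=\log(p/(1-p))$, such a state has $\ell\in[\ell^*,\ell^*+v]$ up to an error $O(L|\xi|)$.

The Jacobian $D_T$ exists for almost every $\omega$. Indeed, fix the steps at which the projection acts. The multiplier before projection at a given step is then analytic in $\omega$. It is negative when all costly actions start with very small weight, so it vanishes only on a null set.

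### A.2 THE BOUNCE

*Proof of Lemma 1.* For $\operatorname{Re}\theta$ very negative, the equation

$$
X_t=\theta+tq-\kappa\sum_{i\le t-2}(t-1-i)\,\sigma(X_i) \tag{7}
$$

is a contraction on sequences $(X_t)_{t\le0}$ within distance one of $\theta+tq$. Its solution is holomorphic in $(\theta,q)$ and equals $\theta+tq+O(|e^{\theta+tq}|)$. The recurrence and the identity $X_t(\theta+q,q)=X_{t+1}(\theta,q)$ extend it to all $t$ and all real $\theta$.

The increments $R_t=X_{t+1}-X_t$ decrease. If they stayed nonnegative, $\sigma(X_t)$ would be bounded away from zero for $t\ge0$, forcing $R_t\to-\infty$. So the orbit escapes, and

$$
w=-q+\kappa\sum_{t\in\mathbb Z}\sigma(X_t)
$$

is real-analytic and periodic. Each step is tangent to a level curve of the strictly convex function $\kappa\log(1+e^X)+R^2/2$. This function therefore increases strictly, from $q^2/2$ to $w^2/2$, and $w>q$.

We next show that $w(\cdot,q)$ is not constant for large $q$. Choose $\theta$ with $\sigma(\theta)\in[1/8,3/4]$ such that $2q/\kappa-2\sigma(\theta)$ is $3/8$ or $5/8$ modulo one. There are two such choices whose values of $\sigma(\theta)$ differ by $1/8$. The concave quadratic

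$$
Q(t)=\theta+tq-\kappa\sigma(\theta)(t-1)-\tfrac\kappa2(t-1)(t-2)
$$

has roots $O(1/q)$ and $t_*=2q/\kappa+3-2\sigma(\theta)+O(1/q)$. With $n=\lfloor t_*\rfloor$, it satisfies

$$
Q(t)\ge q/4\ \ (1\le t\le n),\qquad Q(n+1)\le-q/4,\qquad Q(n+2)-Q(n+1)\le-q/2.
$$

Induction in (7) gives $X_t=Q(t)+O(q^2e^{-q/5})$ for $1\le t\le n+2$, and concavity of $X_t$ controls the later terms. Hence $(q+w)/\kappa=\sigma(\theta)+n+o(1)$. Our two choices give values that differ by $1/8+o(1)$ modulo one.

Fix two phases that give different values of $w$ for one $q$. The difference of those values is a nonzero analytic function of $q\in(0,\infty)$, and it vanishes on $E_\kappa$. □

**Lemma 2** (The first bounce)**.** *In a generic game with $u_1>0$ and $d=0$, every run escapes and $r\to-w_0(\omega)<0$. The function $w_0$ is real-analytic. It is non-constant on every line along which only the initial logit of action $1$ varies.*

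*Proof.* The multiplier is nondecreasing. Once it exceeds a constant, every $\log(x_k/x_0)$ falls linearly and spending is summable. So the multiplier is bounded in all cases, and $x$ tends to action $0$. Then $y$ tends to $j^*$ and $\xi\to0$, both geometrically. Since $\ell\to-\infty$, the decreasing sequence $r$ has a negative limit. This proves escape and analyticity. As the initial logit of action $1$ tends to infinity, that action dominates for arbitrarily many steps, so $w_0\to\infty$. □

### A.3 ONE REVOLUTION

**Lemma 3** (Expansion of the free orbit)**.** *Fix $\delta>0$ and the compact sets below. There are $\delta_0,M>0$ with the following property. Take complex $p$ with $|pL-1|\le\delta_0$, and complex initial data of one of two kinds:*

*(i) $\ell_0=\theta$ lies within $\delta_0$ of a real point $-\log L+O(1)$, $|\xi_0|\le L^{-M}$, and $r_0=q+O(1/L)$ with $q$ in a compact subset of $(0,\infty)$. Put $w=w(\theta,q)$.*

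*(ii) The multiplier is zero and $\omega$ lies within $\delta_0$ of a real point in a compact set. Put $w=w_0(\omega)$.*

*Let $\bar w$ be the value of $w$ at the real point. For $C\log L\le n\le(2\bar w-\delta)L/\kappa$, the free orbit satisfies*

$$
r_n=-w+\kappa pn+\tilde O(1/L),\quad \ell_n=-wn+\tfrac12\kappa pn^2+\tilde O(1),\quad |\xi_n|\le L^Me^{-\gamma n}|\xi_0|. \tag{8}
$$

*Proof.* Let $n_1$ be a large multiple of $\log L$. We first show

$$
r_{n_1}=-w+\tilde O(1/L),\quad \ell_{n_1}=\tilde O(1),\quad \operatorname{Re}\ell_{n_1}\le-\log L,\quad |\xi_{n_1}|\le L^{-3}. \tag{9}
$$

In case (i), compare with $X_t(\theta,q)$, which bounces near time $t_0=q^{-1}\log L$. By periodicity, compactness, and escape, for small $\delta_0$ the discs of radius $1/2$ about $X_t$ lie in $\mathcal R$. On them $|\sigma|+|\sigma'|\le Ce^{-|t-t_0|/C}$. While $\ell_t$ stays in these discs, $\xi$ grows by at most a constant factor per step. A large $M$ thus keeps $|\xi_t|\le L^{-3}$ until $n_1$. Summing the recurrences twice shows that $\Delta_n=|\ell_n-X_n|$ obeys

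$$
\Delta_n\le\frac{Cn_1^2}L+C\sum_{0\le t<n}(n-t)e^{-|t-t_0|/C}\Delta_t\qquad(n\le n_1).
$$

Put $\psi_n=1+(n-t_0)_+$. Then $(n-t)\psi_t\le\psi_n(1+|t-t_0|)^2$, so Gronwall's inequality for $\Delta_n/\psi_n$ gives $\Delta_n=\tilde O(1/L)$. The orbit therefore stays in the discs. The terms $\sigma(X_t)$ with $t<0$ or $t\ge n_1$ sum to $O(1/L)$, and (9) follows from the series for $w$.

In case (ii), the orbit with $p=0$ escapes in bounded time. Hence $r_{n_1}$ is bounded and holomorphic for $|p|\le1/(Cn_1)$. By the Schwarz lemma it differs from its value at $p=0$ by $O(n_1/L)$. Geometric decay after escape gives (9).

From $n_1$ on we prove by induction that

$$
\operatorname{Re}\ell_t\le-\log L-\delta(t-n_1)/4,\qquad |\xi_t|\le e^{-\gamma(t-n_1)}|\xi_{n_1}|.
$$

These bounds before time $n$ give $\sum_{n_1\le t<n}|\sigma(\ell_t)|=O(1/L)$, and so $r_t=r_{n_1}+\kappa p(t-n_1)+O(1/L)$. The mean of $\operatorname{Re}r_t$ over $[n_1,n)$ is then at most $-\delta/2+O(\delta_0)+o(1)\le-\delta/3$. This closes the induction. Summing $r_t$ gives (8), after enlarging $M$. □

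The remainders in (8) are holomorphic, so Cauchy's estimate lets us differentiate them. A derivative in $\theta$ or $\omega$ costs a constant factor, one in $p$ or $r_0$ costs $O(L)$, and one in $\xi_0$ costs $O(L^M)$.

A real run that starts on the section, or as in (ii), follows its free orbit until the first time $N$ at which that orbit has $r_N>v$. We have $N>n_1$, because $r$ first falls and then stays below $v-1/C$ until $n_1$. If $w\ge v+2\delta$, then (8) gives

$$
N=\frac{v+w}{\kappa p}+\tilde O(1),\qquad \ell_N-Nv=-\frac{(v+w)^2}{2\kappa p}+\tilde O(1),\qquad \ell_N\le-\frac LC. \tag{10}
$$

The multiplier then rests at zero while $\ell$ climbs back to the section. The revolution takes between $L/C$ and $CL$ steps.

### A.4 COUNTING ITINERARIES

Fix a steep family, put $\beta=1/(2m)$, and assume without loss that $\varepsilon\le\beta/200$. The *depth* of a point is $z_a(\theta)=-\log_L|g_a(\theta)|\ge0$. We drop the index $a$ when it is fixed. A parameter has *property $P_n$* if

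$$
\sum_{i=1}^jz(f^i\theta)\le\varepsilon j\quad\text{whenever } 1\le j\le n\text{ and }(1+\beta)z(\theta)>j.
$$

It is *good* if it has $P_n$ for every $n$.

By (F3), the circle splits into at most $C$ arcs, on each of which some $|g^{(i)}|$ with $1\le i\le m$ is bounded below. So $g$ has at most $C$ monotone pieces. The standard sublevel estimate bounds the measure of $\{|g|\le h\}$ by $Ch^{2\beta}$.

For $h\in\{1,\frac12,\frac14,\dots\}$, a *cell of level $h$* is a component of $\{h/2<|g|\le h\}\cap[i,i+1)$ for an integer $i$. An *end cell* is defined in the same way from $\{|g|\le h\}$. Each unit interval contains at most $C$ of either kind at each level, and their lengths are at most $Ch^{2\beta}$.

Given $n$, put $\bar z=\min(z,\varepsilon n)$. A sequence $\theta_0,\theta_1,\dots$ of at most $n$ points is *deep* if $\theta_0\in[0,1)$ and

$$
\sum_t\bar z(\theta_t)\ge\frac{\varepsilon n}2,\qquad |\theta_{t+1}-f(\theta_t)|\le C_0L^{1-3\max_{i\le t}\bar z(\theta_i)}.
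$$

A *word* is a list of cells $I_0,\dots,I_{k-1}$ followed by an end cell $I_k$. If their levels are $h_0,\dots,h_k$, its *weight* is

$$
W=h_k^{2\beta}\prod_{t<k}(Lh_t)^{-1}.
$$

A sequence *follows* the word if $\theta_t\in I_t$ for all $t\le k$.

**Lemma 4** (Deep sequences have small total weight)**.** *Suppose $P_{n-1}$ holds. There is a set of words, with all levels at least $L^{-\varepsilon n}$ and total weight at most $L^{-\beta\varepsilon n/10}$, such that every deep sequence follows one of them.*

*Proof.* Cut a deep sequence into consecutive blocks. A block that starts at a time $t$ with $\bar z(\theta_t)=z$ has length $b=\max(1,\lceil(1+\beta)z\rceil)$. Call the starting times *free*.

For $0<j<b$ we have $j<(1+\beta)z\le3z/2<n$. Hence

$$
|\theta_{t+j}-f^j\theta_t|\le(CL)^jL^{-3z}\le(C/L)^j,
$$

while $P_{n-1}$ gives $|g(f^j\theta_t)|\ge L^{-\varepsilon j}$. The depths of these two points therefore differ by at most $\log_L2$, and

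$$
\sum_{0<j<b}z(\theta_{t+j})\le(\varepsilon+\log_L2)(b-1)\le2\varepsilon z. \tag{11}
$$

So the values of $\bar z$ at free times sum to at least $\varepsilon n/4$. Let $k$ be the first free time at which their running sum reaches $\varepsilon n/4$. No earlier depth is truncated. Record the cells visited before $k$, and the end cell at time $k$ whose level satisfies $h_k/2<L^{-\bar z(\theta_k)}\le h_k$.

The product of the recorded levels is at least $L^{-2\varepsilon n}$. There are thus at most $(C\log L)^n$ choices for the levels and the free times. Fix one choice. There are at most $C$ possibilities for $I_0$.

Consider a block that starts at $t<k$, so that $h_t\le2L^{-z}$. Given $I_t$, the point $\theta_{t+j}$ with $1\le j\le b$ lies in a fixed interval of length $(CL)^jL^{-(1+2\beta)z}$. For $j<b$ this length is at most one, which leaves $C$ choices of $I_{t+j}$. For $j=b$ there are at most $C^bL^{b-(1+\beta)z}$ choices, since $b\ge(1+\beta)z$. By (11), the block's factor in $W$ is at most $L^{-b+(1+2\varepsilon)z}$. The number of choices times this factor is at most $C^bL^{-\beta z/2}$.

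The end cell contributes $h_k^{2\beta}\le2L^{-\beta\bar z(\theta_k)/2}$. Multiplying over the blocks and summing over the choices bounds the total weight by $(C\log L)^nL^{-\beta\varepsilon n/8}$. □

### A.5 EXCLUDING PARAMETERS

Degenerate critical points need not move smoothly with $a$. The next lemma avoids tracking them. Put $\nu=L^{1-n-\beta n/2}$.

**Lemma 5** (Near-critical values move with the parameter)**.** *The pairs $(a,\theta)\in[0,1)^2$ with $(1+\beta)z_a(\theta)>n$ split into at most $C^n$ classes, within each of which*

$$
\frac{|a-a'|}{2C_0}-\nu\le|f_a(\theta)-f_{a'}(\theta')|\le2C_0|a-a'|+\nu. \tag{12}
$$

*Proof.* Put $\Delta_i=\lceil L^\beta\rceil^{-i}$ and $\Delta_*=L^{1-n/(1+\beta)}$. Let $i_*\le Cn$ be the first $i\ge0$ with $\Delta_i\le\Delta_*$. For each $i\le i_*$, round $a$ down to a multiple $a_i$ of $\Delta_i$. By (F3), $\theta$ lies in one of the at most $C$ components of

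$$
\{|g_{a_i}|\le(C_0\Delta_i+\Delta_*)/L\}\cap[0,1).
$$

Record the index of that component and the parity of $a_i/\Delta_i$. These records define the classes.

For two pairs in a class, take the largest $i\le i_*$ with $a_i=a_i'$. Both points lie in one component at that scale. By (F2) and the sublevel estimate,

$$
|f_a(\theta)-f_a(\theta')|\le CL^{-2\beta}(\Delta_i+\Delta_*)^{1+2\beta}.
$$

If $i=i_*$, this is at most $\nu$. Otherwise equal parity gives $|a-a'|\ge\Delta_{i+1}$, and the bound is at most $CL^{-\beta}|a-a'|$. Now apply (F1). □

*Proof of Theorem 2.* We first bound the measure of the parameters that have $P_{n-1}$ but not $P_n$. For such an $a$, choose $\theta$ that violates $P_n$ and put $\theta_t=f_a^{t+1}\theta$. Then

$$
\sum_{t<j}z_a(\theta_t)\le\varepsilon j\quad(j<n),\qquad \sum_{t<n}z_a(\theta_t)>\varepsilon n. \tag{13}
$$

Let $k_0=\lfloor3\varepsilon n\rfloor$. Cut $[0,1]$ into at most $2L^{(1+2\varepsilon)k_0}$ intervals of length at most $L^{-(1+2\varepsilon)k_0}$, a number that exceeds $\nu$. Restrict to one interval and one class of Lemma 5, and fix one parameter $\hat a$ that occurs there. By (12), any two of the sequences satisfy

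$$
|\theta_t-\theta_t'|\le CL^{t-k_0-\varepsilon k_0}\qquad(t\le k_0). \tag{14}
$$

Moreover $|f_a-f_{\hat a}|\le C_0L^{1-3\varepsilon n}$ and $|g_a-g_{\hat a}|\le C_0L^{-3\varepsilon n}$. Passing from $a$ to $\hat a$ therefore changes each truncated depth by at most $\log_L2$. By (13), the tail $\theta_{k_0},\dots,\theta_{n-1}$ is deep for $\hat a$ after an integer translation. By (14), at most $C$ translations occur.

Take two sequences whose tails use the same translation and follow the same word $I_0,\dots,I_k$ of Lemma 4. For $t<k_0+k$, the function $g_a$ has constant sign and comparable size between $\theta_t$ and $\theta_t'$. This follows from (13) and (14) when $t<k_0$, and from the common cell afterwards. Hence

$$
\theta_{t+1}-\theta_{t+1}'=\mu_t(\theta_t-\theta_t')+O(|a-a'|),\qquad |\mu_t|\ge L|g_a(\theta_t)|/C.
$$

By (13), $\prod_{t<j}|\mu_t|\ge(L^{1-\varepsilon}/C)^j$ for $j\le k_0+k$. Solving backwards from the end cell gives

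$$
|\theta_0-\theta_0'|\le C^nL^{-(1-\varepsilon)k_0}W+CL^{\varepsilon-1}|a-a'|.
$$

Since $k_0+k<n$, we also have $L^{-k_0}W\ge L^{1-n-\varepsilon n}\ge\nu$. So (12) yields

$$
|a-a'|\le C^nL^{-(1-\varepsilon)k_0}W.
$$

Sum over words, translations, classes, and intervals. Because $3\varepsilon k_0\le9\varepsilon^2n\le0.045\,\beta\varepsilon n$, the excluded measure is at most

$$
C^nL^{3\varepsilon k_0-\beta\varepsilon n/10}\le L^{-\beta\varepsilon n/20}.
$$

Summing over $n$ bounds the measure of the parameters that are not good.

Now fix a good $a$. An orbit from $[0,1)$ with $\sum_{t<n}z(f^t\theta)>\varepsilon n$ is deep. By (F2), the initial points whose orbits follow a given word form a set of diameter at most $C^nW$. Lemma 4 and the Borel–Cantelli lemma give $\sum_{t<n}z(f^t\theta)\le\varepsilon n$ for almost every $\theta$ and all large $n$. Then (F2) gives $|(f^n)'(\theta)|\ge(L^{1-\varepsilon}/C_0)^n$. □

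### A.6 THE RETURN MAP OF THE ISOLATED OSCILLATOR

Let $\xi=0$ and $w=w(\cdot,v)$, where $v\notin E_\kappa$. Start at $(\theta,v)$ with $\theta\in[\ell^*,\ell^*+v]$. Since $\min w>v$, the estimates (10) apply. The next phase on the section is, modulo $v$,

$$
f(\theta,p)=\ell_N-Nv=\min_n(\ell_n-nv),
$$

with the minimum taken along the free orbit over the range of (8). One step sends $(\ell^*,v)$ to $(\ell^*+v,v)$. The rule $f(\theta+v,p)=f(\theta,p)+v$ therefore extends $f$ to a locally Lipschitz, piecewise analytic function of $(\theta,p)$.

**Lemma 6** (The return map is steep)**.** *There is $m$ such that, for every small $\delta>0$, some $C_0$ has the following property. For small $P$, cut $[P,2P]$ into windows of length $\delta P^2$. On all but a proportion $O(\delta)$ of them, $f$ is an $(m,C_0,1/P)$-steep family after the window and the circle are rescaled to unit length.*

*Proof.* The periodic analytic function $w'$ is not constant. By compactness there is $m$ such that its derivatives of orders $1,\dots,m$ have no common zero. Let $\theta^{(i)}$ be the finitely many zeros of $w'$ in $[\ell^*,\ell^*+v)$.

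Discard a window if it contains a $p$ for which either of the following holds:

- Some $\theta^{(i)}$ is within $2\delta$ of $\ell^*$ modulo $v$.
- $|r_n(\theta^{(i)},p)-v|\le\delta P$ for some $i$ and some $n$ in the range of (8).

The first condition describes $O(1)$ intervals of length $O(\delta P)$. Since $\partial_pr_n=\kappa n+\tilde O(1)$, the second describes $O(1/P)$ intervals of length $O(\delta P^2)$. So the discarded proportion is $O(\delta)$.

Fix a remaining window. Put $L=1/P$ and $\alpha=1/(m+2)$, and let $U_i$ be the interval around $\theta^{(i)}$ where $|w'|\le L^{\alpha-1}$. It has length $O(L^{(\alpha-1)/m})$. Since $\partial_\theta r_n=-w'+\tilde O(1/L)$, each $r_n$ varies by $o(1/L)$ on $U_i$. Thus $|r_n-v|\ge\delta P/2$ there, and $N$ takes one value $N_i$ on $U_i$ throughout the window.

Choose smooth periodic cutoffs $\chi_i$ supported within $\delta$ of $\theta^{(i)}$ and equal to one within $\delta/2$. Define

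$$
g=-w'+\sum_i\chi_i\Big(w'+\frac{\partial_\theta\ell_{N_i}}{N_i}\Big).
$$

By (8), $g=-w'+\tilde O(1/L)$ in $C^{m+1}$ and $\partial_pg=\tilde O(1)$. This gives (F3) after rescaling. On $U_i$ we have $\partial_\theta f=N_ig$ exactly. Elsewhere $|w'|\ge L^{\alpha-1}$, so

$$
\partial_\theta f=-Nw'+\tilde O(1)=Ng\,(1+o(1)).
$$

This gives (F2). Finally $\partial_pf=\kappa N^2/2+\tilde O(L)$ gives (F1). □

Take $\varepsilon=\beta/200$, and let $G_\delta$ be the set of good parameters in the remaining windows of all small dyadic intervals. It depends only on $\kappa,v,\delta$, and its lower density at zero is $1-O(\delta)$.

*Proof of Theorem 1.* Every run reaches the section with $r=v$. To see this, suppose that the projection never acts. The energy $\kappa(\log(1+e^\ell)-p\ell)+r^2/2$ tends to infinity along every free orbit other than the fixed point (Anonymous, 2026, Proposition 3). If $\ell$ eventually stayed on one side of $\ell^*$, then $r$ would be monotone and could never point back toward $\ell^*$. This forces $r$ to converge and the run to sit at the fixed point. So $\ell$ crosses $\ell^*$ upward infinitely often. At these crossings $0<r\le v$ and $|\ell-\ell^*|\le v$, which bounds the energy, a contradiction. Once the projection acts, the run climbs to the section at speed $v$.

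For each pattern of projections, $\ell_T-\ell_0$ is a bounded analytic function of $\ell_0$. Hence $\ell_T$ is non-constant, and a null set of phases comes from a null set of starts.

For small $p\in G_\delta$ and almost every phase, Theorem 2 and (F2) put the derivative of $n$ revolutions between $L^{n/2}$ and $L^{2n}$ for all large $n$. A perturbation of the multiplier is erased at each rest, and an incomplete revolution contributes a factor that is bounded for fixed $p$. Each revolution takes between $L/C$ and $CL$ steps. This gives (4) with a constant independent of $\delta$. Letting $\delta$ decrease slowly as $p\to0$ covers most tight budgets. □

### A.7 GAMES WITH ANY NUMBER OF ACTIONS

*Proof of Theorem 3(a).* If the multiplier rises at time $t$, then some $\log(x_k/x_0)$ is bounded below, which forces $\sum_{i<t}\lambda_i=O(t)$. The multiplier has bounded increments, so $\lambda_t=O(\sqrt t)$. Total spending up to time $t$ is at most $dt+\lambda_t/(\tau\eta)$. The time average of $x$ is therefore eventually within $O(d)$ of action $0$.

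For small $d$ it follows that $y$ tends to $j^*$ geometrically. Since every $u_k<0$, the strategy $x$ then tends to action $0$ geometrically, and the multiplier reaches zero and stays there. From then on the one-step Jacobians in the logits differ from the identity by summable terms, so $\Lambda_+\le0$. □

For part (b), put $L=1/p$. The first bounce can be too weak to return the multiplier to zero, so we must control a transient. A *flat curve* is a Lipschitz curve in the section, parametrized by $\theta=\ell$, with

$$
|dr/d\theta|\le C/L,\qquad |\xi|+|d\xi/d\theta|\le e^{-L/C},
$$

and with $r$ in a fixed compact subset of $(0,v]\setminus E_\kappa$.

**Lemma 7** (Reaching zero)**.** *Fix $\delta'>0$. For all small $p$, outside an event of probability $\delta'$, the run reaches the section with $r=v$. The law of the state it reaches is bounded by a mixture of the measures $d\theta$ on flat curves with $r\equiv v$. The total weight of the mixture is bounded independently of $p$.*

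*Proof.* After discarding a small probability, the law of $\omega$ is bounded by a multiple of Lebesgue measure on a cube. Split the cube into segments along the initial logit of action $1$. We follow one revolution from such a segment or from a flat curve. Write $\theta$ for its parameter and $w(\theta)$ for the outgoing speed in Lemma 3.

The functions $w$ form a compact family of non-constant analytic functions. Given a tolerance, we can choose $\delta_1>0$ and discard a set of parameters of length below the tolerance, so that boundedly many intervals remain and on them

$$
|w'|\ge\delta_1,\qquad \operatorname{dist}(w,E_\kappa\cup\{v\})\ge\delta_1.
$$

For $n\ge L/C$ in the range of (8), differentiation along the curve gives

$$
d\ell_n/d\theta=-nw'+\tilde O(1),\qquad dr_n/d\theta=-w'+\tilde O(1/L),
$$

while $\xi_n$ and its derivative are exponentially small.

If $w>v$, the run rests from time $N$. It reaches the section at a time $T$ with $r_T=v$ and $d\ell_T/d\theta=-Nw'+\tilde O(1)$.

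If $w<v$, use (8) up to time $\lfloor7wL/(4\kappa)\rfloor$. From there $\ell$ climbs to the section at speed at least $w/2$. With $T$ the arrival time, $\sigma(\ell_t)$ and $\sigma'(\ell_t)$ are at most $Ce^{-w(T-t)/2}/L$ during this climb. Summing (6) and its linearization shows that the projection never acts and that

$$
r_T=w+o(1),\qquad d\ell_T/d\theta=-Tw'+\tilde O(1),\qquad dr_T/d\theta=O(1).
$$

In both cases $d\ell_T/d\theta$ has constant sign and order $L$ on each remaining interval. So $T$ is monotone there and takes $O(L)$ values. Each value produces a flat curve, onto which $d\theta$ is pushed with density $O(1/L)$. The total weight thus grows by a bounded factor.

The first speed $w_0$ is at least some $q_0>0$ on the cube, and $w(\theta,q)-q$ has a positive minimum for $q\in[q_0/2,v]$. Hence the case $w>v$ occurs within a number of revolutions that depends neither on $p$ nor on the tolerances. Choose the tolerances in turn so that the total discarded probability is below $\delta'$. □

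*Proof of Theorem 3(b).* Fix $\delta$, a small $p\in G_\delta$, and a flat curve with $r\equiv v$. Let $0=T_0<T_1<\cdots$ be the later times on the section. Put $\theta_t=\ell_{T_t}/v-T_t$, let $\xi^{(t)}$ be the value of $\xi$ at time $T_t$, and let $f$ be the rescaled return map. With $\vartheta=e^{-L/C}$, Lemma 3 and Cauchy's estimate in $\xi$ give

$$
|\xi^{(t)}|\le\vartheta^{t+1},\qquad \theta_{t+1}=f(\theta_t)+O(L^{M+2}\vartheta^{t+1}). \tag{15}
$$

Consider two runs with the same $T_t$ and $T_{t+1}$, whose phases $\theta_t$ lie in one cell of level $h\ge L^{-t-1}$. Writing $\Delta$ for their difference, we claim

$$
\begin{aligned}
\Delta\theta_{t+1}&=\mu\,\Delta\theta_t+O(L^{M+2}|\Delta\xi^{(t)}|),\qquad Lh/C\le|\mu|\le CLh,\\
|\Delta\xi^{(t+1)}|&\le\vartheta\big(|\Delta\xi^{(t)}|+\vartheta^{t+1}|\Delta\theta_t|\big).
\end{aligned} \tag{16}
$$

Join the two states by a segment, and omit the projection at the first step, where it is inactive at both ends. Since $f$ is monotone on the cell, (10) shows that $N$ varies by $\tilde O(1)$ along the segment. All these runs are therefore at rest at a common time. The state at that time is Lipschitz and piecewise analytic along the segment.

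On each piece, the phase derivative of $\ell$ differs from that of the branch $\ell_N$ at $\xi=0$ by $O(L^{M+1}\vartheta^{t+1})=o(Lh)$. The proof of Lemma 6 shows that this branch has derivative comparable to $Lg$. Outside the intervals $U_i$ this holds whatever $N$ is, and on $U_i$ the margin $|r_n-v|\ge\delta P/2$ keeps $N=N_i$. Cauchy's estimate bounds the remaining derivatives as in (16). Each later step at rest changes $\Delta\ell$ by $O(|\Delta\xi|)$ and contracts $\Delta\xi$ by $e^{-\gamma}$, up to terms $O(|\xi||\Delta\ell|)$. Summing these geometric contributions proves (16).

Say that a run *fails at $n$* if its phases satisfy (13). By (15), its first $n$ phases then form a deep sequence, after one of boundedly many integer translations. A word of Lemma 4 leaves at most three choices for each $T_t$. Take two runs from the flat curve that fail at $n$ and share the word and these times. Before the end cell, (13) gives $\prod_{i\le t}h_i\ge L^{-\varepsilon(t+1)}$. Induction in (16) therefore gives, up to the end cell,

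$$
|\Delta\xi^{(t)}|\le\vartheta^{(t+1)/2}|\Delta\theta_0|,\qquad
|\Delta\theta_0|\prod_{i<t}\frac{Lh_i}C\le|\Delta\theta_t|\le L^{2t}|\Delta\theta_0|.
$$

Hence $|\Delta\theta_0|\le C^nW$. By Lemma 4, the points of the curve that ever fail have length at most

$$
\sum_{n\ge1}C^nL^{-\beta\varepsilon n/10}=o(1).
$$

Lemma 7, with $\delta'$ arbitrary, shows that the run reaches such a curve and never fails with probability tending to one as $p\to0$ in $G_\delta$.

For such a run, the same induction for derivatives gives $|d\theta_t/d\theta_0|\ge(L^{1-\varepsilon}/C)^t$. The proof of Lemma 7 shows that $\theta_0$ has a nonzero derivative along the initial segment. In the other direction, the coordinatewise logarithm of $\xi_n/\xi_0$ is holomorphic and $O(L)$ in Lemma 3. Cauchy's estimate thus bounds the derivative of one revolution, in the original logits, by a fixed power of $L$. Converting revolutions into steps gives (4), as in Theorem 1. Finally let $\delta$ decrease slowly with $p$. □

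*Proof of Corollary 1.* The game is almost surely generic, because $E_\kappa$ is countable and the costs are independent of the Gaussian payoffs. Fix the labels of the actions $0$, $1$, and $j^*$, and consider the event that they play these roles with $u_1>0$. Condition on the payoffs and on all costs except that of a third action. This fixes $\kappa$ and $v$, and hence $G_\delta$, while $p/s$ has a bounded density on a bounded interval.

The conditional probability that $p\notin G_\delta$ is therefore $O(\delta)+o(1)$. Along $G_\delta$, the preceding proof makes each game chaotic with probability tending to one. Apply bounded convergence as $s\to0$, let $\delta\to0$, and integrate over the conditioned variables. Together with Theorem 3(a), this shows that the chaotic fraction tends to $\mathbb P(u_1>0)$.

Finally, $B_{0j^*}$ has the law of $M_K$, and $A_{0j^*}$ has the law of $\rho M_K+\sqrt{1-\rho^2}Z$. The other $K-1$ entries of that column of $A$ are independent standard Gaussians. The event $u_1<0$ says that $A_{0j^*}$ exceeds all of them, which gives (5). □
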